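# The ADMM variant of the Glowinski–Le Tallec θ-scheme: the exact convergence range for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Liao proposed a variant of the Glowinski–Le Tallec θ-scheme that alternates an ADMM step with a generalized Peaceman–Rachford step and has two penalties $\beta_1,\beta_2$. They established convergence for $\beta_1=\beta_2$ and asked what happens otherwise. We answer this question. The method converges for every two-block convex problem with a KKT point and solvable subproblems if and only if $1/2<\beta_2/\beta_1<2$, that is, $1/4<\theta<2/5$. In this range the multipliers and the constraint images of the iterates converge weakly, and the ergodic rate is $O(1/n)$. No strong convexity, smoothness or bound on the size of the penalties is needed. Outside the range the method cycles on a one-dimensional problem. For general maximal monotone operators, every ratio other than one can cause divergence.

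*2020 Mathematics Subject Classification.* 90C25, 47H05, 65K05.

*Key words and phrases.* Splitting method, θ-scheme, ADMM, cyclic monotonicity, sharp parameter range.

## 1. Introduction

We consider the problem
$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Cx+Dy=b,\tag{1}$$
where $f,g$ are closed proper convex functions and $C,D$ are bounded linear operators between real Hilbert spaces. Its augmented Lagrangian is
$$L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Cx+Dy-b\rangle+\tfrac\beta2\|Cx+Dy-b\|^2.$$
Given $\Delta t>0$ and $\theta\in(0,1/2)$, put $\beta_1=\theta\Delta t$ and $\beta_2=(1-2\theta)\Delta t$. The method studied here is
$$\begin{cases}
\text{Step 1.}& y^k\in\arg\min_y L_{\beta_1}(x^k,y,\lambda^k),\\
& x^{k+\theta}\in\arg\min_x L_{\beta_1}(x,y^k,\lambda^k),\\
&\lambda^{k+\theta}=\lambda^k-\beta_1(Cx^{k+\theta}+Dy^k-b),\\
\text{Step 2.}& y^{k+1-\theta}\in\arg\min_y L_{\beta_2}(x^{k+\theta},y,\lambda^{k+\theta}),\\
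&\lambda^{k+1-\theta}=\lambda^{k+\theta}-\beta_2(Cx^{k+\theta}+Dy^{k+1-\theta}-b),\\
\text{Step 3.}& x^{k+1}\in\arg\min_x L_{\beta_1}(x,y^{k+1-\theta},\lambda^{k+1-\theta}),\\
&\lambda^{k+1}=\lambda^{k+1-\theta}-\beta_1(Cx^{k+1}+Dy^{k+1-\theta}-b).
\end{cases}\tag{2}$$

With $L_0$ in the first line, (2) is the θ-scheme of Glowinski and Le Tallec [5]. The classical convergence theorem for that scheme assumes that $g$ is $\sigma$-strongly convex and that $\beta_2\le\beta_1<2\sigma/\|D\|^2$ [7].

Ma and Liao [12] introduced (2) in order to remove strong convexity. Step 1 is then an iteration of the alternating direction method of multipliers (ADMM), and Steps 2 and 3 form a generalized Peaceman–Rachford iteration. They obtained convergence and an ergodic rate for $\beta_1=\beta_2$, that is, for $\theta=1/3$. Their Remark 9 asks whether this condition can be dropped or relaxed. It excludes, in particular, the value $\theta=1-1/\sqrt2$ customary in time discretization [4].

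Earlier results on unequal penalties do not cover (2). For $\beta_1=\beta_2$, one iteration composes a firmly nonexpansive map with a nonexpansive one [10]. For $\beta_1\ne\beta_2$, Steps 2 and 3 amount to a Douglas–Rachford step with two step sizes and relaxation parameter $1+\beta_1/\beta_2$. Ryu [16] showed that unequal step sizes are inadmissible for general monotone operators. For subdifferentials, Nilsson, Åkerman and Giselsson [15] proved that the relaxation parameter must lie below $\min\{2,2\beta_1/\beta_2\}$, and Santamaria [17] treated variable relaxations that do not exceed this bound. Our parameter exceeds it whenever $\beta_1\ne\beta_2$, so Steps 2 and 3 on their own can diverge. The analyses of varying penalties in [1, 8, 11] require summable changes, whereas the penalty in (2) oscillates forever.

We prove that (2) converges for all problems (1) with a KKT point and solvable subproblems if and only if
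$$\tfrac12<r:=\frac{\beta_2}{\beta_1}<2,\qquad\text{equivalently}\qquad\tfrac14<\theta<\tfrac25.\tag{3}$$

The main step is an explicit identity that couples subgradient inequalities from consecutive iterations and controls the second differences of the iterates. Weighted sums of such inequalities are the multipliers of Zames and Falb [20] and of Willems and Brockett [19], and their use for algorithms goes back to [3, 9]. We also borrow the continuation idea of Megretski and Rantzer [13].

Section 2 collects preliminaries. Section 3 proves the estimate for second differences, and Section 4 derives convergence. Section 5 applies the result to (2) and gives the counterexamples. Section 6 concludes.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, and $K$ denotes a positive constant that depends only on $r$ and may change from line to line. We use three standard facts [2, 14].

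- A convex combination of proximal mappings is a proximal mapping.
- The graph of a maximal monotone operator is sequentially weak–strong closed.
- (Opial) If the distance from a sequence to each point of a nonempty set $Z$ converges, and all its weak cluster points lie in $Z$, then it converges weakly to a point of $Z$.

### 2.1. Balanced weights

A sequence indexed by $\mathbb Z$ is *frozen* if only finitely many of its increments are nonzero. A *weight family* is a real array $(w_{ij})_{i\ne j}$ that vanishes for large $|i-j|$ and satisfies $w_{i+2,j+2}=w_{ij}$. It is *balanced* if $\sum w_{ij}(\phi_j-\phi_i)=0$ for every frozen real sequence $\phi$. Equivalently, $\sum_{i\le m<j}w_{ij}=\sum_{j\le m<i}w_{ij}$ for $m=0,1$. For frozen sequences $u,v$ in $\mathcal H$, put
$$W_w(u,v)=\sum_{i\neq j}w_{ij}\langle v_i,u_i-u_j\rangle.$$
A *local form* is an expression $\sum N_{kl}\langle v_{k+1}-v_k,u_{l+1}-u_l\rangle$, where $N$ is banded and $N_{k+2,l+2}=N_{kl}$.

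**Lemma 2.1.**

(i) If $w\ge0$ is balanced and $v_i\in\partial\varphi(u_i)$ for all $i$, where $\varphi$ is proper and convex, then $W_w(u,v)\ge0$.

(ii) If $w$ is balanced, then $W_w$ is a local form. Conversely, every local form equals $W_w$ for a balanced $w$, where $-w_{ij}$ is the coefficient of $\langle v_i,u_j\rangle$.

*Proof.* For (i), sum the inequalities $\langle v_i,u_i-u_j\rangle\ge\varphi(u_i)-\varphi(u_j)$ with weights $w_{ij}$.

For (ii), choose $\phi$ with $\phi_{l+1}-\phi_l=\langle v_l,u_{l+1}-u_l\rangle$. Adding $\phi_j-\phi_i$ to each term $\langle v_i,u_i-u_j\rangle$ leaves $W_w$ unchanged. It turns that term into a bilinear form in the increments between $i$ and $j$. Conversely, the single term $\langle v_{k+1}-v_k,u_{l+1}-u_l\rangle$ is produced by $w_{k+1,l}=w_{k,l+1}=1$ and $w_{kl}=w_{k+1,l+1}=-1$, with diagonal entries discarded. These weights satisfy the balance condition. ∎

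### 2.2. A reformulation of the scheme

Let $A,B$ be maximal monotone on $\mathcal H$, and let $r>0$. Starting from $v_0\in Au_0$, define pairs with $v_k\in Au_k$ and $-q_k\in Bp_k$ by
$$\begin{aligned}
p_k-q_k&=u_k-v_k,& u_{k+1}+v_{k+1}&=u_k+q_k&&(k\text{ even}),\\
p_k-rq_k&=u_k-rv_k,& u_{k+1}+v_{k+1}&=p_k+q_k&&(k\text{ odd}).
\end{aligned}\tag{4}$$
Each equation is one resolvent evaluation. Section 5 shows that (2) is an instance of (4). The solution set is $Z=\{(u,v):v\in Au,\ -v\in Bu\}$. We write
$$z_k=u_k+v_k,\quad \xi_k=u_{k+1}-u_k,\quad\eta_k=v_{k+1}-v_k,\quad d_k=\xi_k+\eta_k,\quad R_m=\|d_{2m}\|^2,$$
$$s=\frac1r,\qquad t=\frac r{1+r},\qquad\tau=\frac1{1+r},\qquad\nu=2r+1.$$
Then (4) is equivalent to
$$(p_k,q_k)=\begin{cases}(u_k+d_k,\ v_k+d_k),&k\text{ even},\\(u_k+td_k,\ v_k+\tau d_k),&k\text{ odd}.\end{cases}\tag{5}$$

Suppose that $A=\partial\varphi$ and $B=\partial\psi$. Exchanging $u$ with $v$ and $p$ with $q$ gives (5) for $\varphi^*$, $\psi^*(-\,\cdot)$ and the ratio $1/r$. By this *duality*, it suffices to study $r\ge1$.

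**Lemma 2.2.** Let $1\le r<2$. For all $k,m\ge0$,
$$\|\xi_k\|^2+\|\eta_k\|^2\le\|d_k\|^2,\qquad\|d_{k+1}\|\le3\|d_k\|,\qquad\|\xi_{2m}+td_{2m+1}\|\le(1+r)\|d_{2m}\|.$$

*Proof.* Monotonicity of $A$ gives $\langle\xi_k,\eta_k\rangle\ge0$. This proves the first bound, and also
$$\|\alpha\xi_k+\gamma\eta_k\|\le\max\{|\alpha|,|\gamma|\}\,\|d_k\|\qquad(\alpha,\gamma\in\mathbb R).$$
By periodicity it suffices to treat $k=0,1$ and $m=0$. Monotonicity of $B$ at $p_0,p_1$ reads $\langle td_1-\eta_0,\ td_1-r\xi_0\rangle\le0$, that is,
$$\|td_1-\tfrac12(r\xi_0+\eta_0)\|\le\tfrac12\|r\xi_0-\eta_0\|.$$
Hence $\|td_1\|\le r\|d_0\|$ and $\|\xi_0+td_1\|\le(1+r)\|d_0\|$. Monotonicity of $B$ at $p_1,p_2$ reads $\|d_2\|\le\|\tau\xi_1-t\eta_1\|$, so $\|d_2\|\le\|d_1\|$. ∎

## 3. An estimate for second differences

Set $(a_k,c_k)=(\xi_k,\eta_k)$ for even $k$ and $(a_k,c_k)=(\tau\xi_k,t\eta_k)$ for odd $k$. Define
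$$\Delta_m=a_{2m+1}-a_{2m},\qquad\Gamma_m=c_{2m+1}-c_{2m}.$$

**Theorem 3.1.** Let $4/3\le r<2$, and let $A=\partial\varphi$, $B=\partial\psi$ with $\varphi,\psi$ closed, proper and convex. Then the iteration (4) satisfies
$$\sum_{m=0}^{n-1}\big(\|\Delta_m\|^2+\|\Gamma_m\|^2\big)\le K(R_0+R_n)\qquad(n\ge1).\tag{6}$$

The proof rests on one algebraic identity. Put
$$\mu=\frac{36-8r-r^2+4s}{r^2-1},\qquad\kappa=r\nu\mu,\qquad\ell=(r+2)\mu,$$
$$\epsilon_1=\kappa-12\nu,\qquad\epsilon_2=\ell-24,\qquad h=2\nu\mu-26r-8s-12\tau,$$
$$e_1=-13r^2+30r+8-16s-24\tau,\qquad e_2=-2r^2-32r+50+32s+14\tau+12\tau^2.$$
The following table defines two weight families $\omega$ and $\pi$. Entries not obtained from it by the shift $(i,j)\mapsto(i+2,j+2)$ or its inverse are zero.

| $ij$ | $\omega_{ij}$ | $\pi_{ij}$ |
|---|---|---|
| 01 | $2\nu\mu-5r+34$ | $2\kappa+15r+1+24s+31\tau+24\tau^2$ |
| 10 | $2r\ell-25r-22$ | $(1+t)\kappa+\tau\ell+2r^2+47r-61+8s+117\tau$ |
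| 12 | $\ell-20r+16$ | $t(h+e_2)-\tau e_1$ |
| 21 | $\kappa-10r-40$ | $2t\nu\mu+4r-11-8s-5\tau+10\tau^2-12\tau^3$ |
| 02 | $7r+2$ | $\tau e_1$ |
| 20 | $30-13r$ | $0$ |
| 13 | $17r+46+8s$ | $t(2r^2+8r+20+12\tau)+9r+30$ |
| 31 | $2r^2+13r+2$ | $\tau(30r^2+37r+22+8s+12t)+2r+36$ |
| 14 | $15r+6$ | $t(30r+16-12\tau)$ |
| 41 | $15r+6$ | $\tau(34r-12+12\tau)$ |
| 03 | $0$ | $17r-22$ |
| 30 | $30r$ | $0$ |

For $m\in\mathbb Z$, let
$$\begin{aligned}
X&=2a_{2m}-3a_{2m+1}+a_{2m+2},& X'&=2a_{2m+3}-a_{2m+2}-a_{2m+1},\\
Y&=c_{2m+2}-c_{2m},& Y'&=c_{2m+1}-2c_{2m+2}+c_{2m+3},
\end{aligned}$$
and
$$\begin{aligned}
S_m={}&\nu\|X+Y\|^2+3\nu\|X'\|^2+(41-r)\|Y\|^2+6\|Y'\|^2+30\langle Y,Y'\rangle+\langle X',15rY+4(1+r)Y'\rangle\\
&+\epsilon_1\|\Delta_m\|^2+h\langle\Delta_m,\Gamma_m\rangle+\epsilon_2\|\Gamma_m\|^2.
\end{aligned}\tag{7}$$

**Lemma 3.2.** Let $r>1$. The families $\omega,\pi$ are balanced. For arbitrary frozen sequences $u,v$, with $p,q$ defined by (5),
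$$W_\omega(p,q)-W_\pi(u,v)=\sum_{m\in\mathbb Z}S_m.\tag{8}$$

*Proof.* The two balance conditions for $\omega$ are
$$\begin{aligned}
\omega_{01}+\omega_{02}+\omega_{13}+\omega_{14}&=\omega_{10}+\omega_{20}+\omega_{31}+2\omega_{30}+\omega_{41},\\
\omega_{12}+\omega_{02}+\omega_{13}+2\omega_{14}&=\omega_{21}+\omega_{20}+\omega_{31}+\omega_{30}+2\omega_{41}.
\end{aligned}$$
Each reduces to the definition of $\mu$. We now compare the terms of (8) in $u$ alone, in $v$ alone, and in both.

First, let $v=0$. Then $q_k=a_k$, $p_1-p_0=ra_1$ and $p_2-p_1=a_1+a_2$. Expanding $\sum\omega_{ij}\langle a_i,p_i-p_j\rangle$ gives the coefficients of $\langle a_i,a_j\rangle$ in the second column of the table below.

Second, let $u=0$. Then $p_k=c_k$, $q_1-q_0=sc_1$ and $q_2-q_1=c_1+c_2$. Balance gives $W_\omega(p,q)=\sum\omega_{ij}\langle c_j,q_j-q_i\rangle$. The coefficients of $\langle c_i,c_j\rangle$ are therefore given by the same column, with $\omega$ transposed and $r$ replaced by $s$.

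| $ij$ | coefficient | value for $a$ | value for $c$ |
|---|---|---|---|
| 00 | $\omega_{21}+\omega_{20}+\omega_{41}$ | $\kappa-4\nu$ | $\ell+2r+24$ |
| 11 | $r(\omega_{10}+\omega_{31}+\omega_{30})-\omega_{12}-\omega_{13}-\omega_{14}$ | $\kappa+12\nu$ | $\ell-12$ |
| 01 | $\omega_{31}+\omega_{30}-r\omega_{01}-(1+r)(\omega_{02}+\omega_{03})$ | $-2\kappa$ | $24-2\ell$ |
| 12 | $\omega_{21}-\omega_{12}-\omega_{13}-\omega_{14}+(1+r)(\omega_{20}+\omega_{41})$ | $0$ | $6$ |
| 02 | $\omega_{41}-\omega_{02}-\omega_{03}$ | $4\nu$ | $-2r-24$ |
| 13 | $\omega_{31}-r\omega_{13}+(1+r)(\omega_{30}-\omega_{14})$ | $-12\nu$ | $12$ |
| 03 | $-r\omega_{03}$ | $0$ | $-30$ |
| 14 | $\omega_{41}-\omega_{14}$ | $0$ | $0$ |

The last two columns are exactly the coefficients of $\sum S_m$, as one reads from (7).

Finally, the mixed part of $W_\omega(p,q)-\sum S_m$ is a local form in $(u,v)$. By Lemma 2.1(ii), it equals $W_w(u,v)$ for a balanced family $w$. To compute $w$, use
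$$\begin{aligned}
p_0&=u_1+v_1-v_0,&q_0&=v_1+u_1-u_0,\\
p_1&=\tau u_1+tu_2+t(v_2-v_1),&q_1&=tv_1+\tau v_2+\tau(u_2-u_1).
\end{aligned}$$
For $m=0$, with $\chi=8-3r$, we also have
$$\begin{aligned}
X&=-2u_0+(2+3\tau)u_1-(1+3\tau)u_2+u_3,& Y&=v_0-v_1-v_2+v_3,\\
X'&=\tau u_1+tu_2-(1+2\tau)u_3+2\tau u_4,& 15rY+4(1+r)Y'&=15rv_0-19rv_1+\chi(v_2-v_3)+4rv_4,\\
\Delta_0&=u_0-(1+\tau)u_1+\tau u_2,&\Gamma_0&=v_0-(1+t)v_1+tv_2.
\end{aligned}$$
Put $\bar\omega_i=\sum_j\omega_{ij}$ and $\Sigma=\omega_{13}+\omega_{31}$, and recall that $\omega_{14}=\omega_{41}$. Collecting the coefficients of $-\langle v_i,u_j\rangle$ gives
$$\begin{aligned}
w_{01}&=\bar\omega_0+\tau(\omega_{10}+\omega_{12})+t\omega_{21}+\tau^2\omega_{13}-t\tau\omega_{31}+2\nu(1+3\tau)+15t-\chi(1+2\tau)-(1+\tau)h,\\
w_{10}&=\bar\omega_0+t(\omega_{01}+\omega_{21})+\tau\omega_{12}-t\tau\omega_{13}+t^2\omega_{31}+2\nu(1-3\tau)-t\chi-(1+t)h,\\
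w_{12}&=t(\tau-t)\bar\omega_1+t(\omega_{01}+\omega_{21})+\tau\omega_{10}-\omega_{20}+2\nu(1+3\tau)-19rt-2\tau\chi-\tau(1+t)h,\\
w_{21}&=\tau(t-\tau)\bar\omega_1+t\omega_{01}+\tau(\omega_{10}+\omega_{12})-\omega_{02}-2\nu(2+3\tau)+\tau\chi-4r(1+2\tau)-t(1+\tau)h,\\
w_{02}&=-\tau\omega_{10}+\omega_{20}+t\tau\Sigma-t\omega_{41}-2\nu(1+3\tau)+15rt+2\tau\chi+\tau h,\\
w_{20}&=-t\omega_{01}+\omega_{02}+t\tau\Sigma-\tau\omega_{14}+4\nu+4rt+th,\\
w_{13}&=t(\omega_{12}-\omega_{21})+\omega_{02}+\omega_{20}+t\tau\Sigma-\tau\omega_{30}-2\nu+19r(1+2\tau),\\
w_{31}&=\tau(\omega_{21}-\omega_{12})+\omega_{02}+\omega_{20}+t\tau\Sigma+t\omega_{30}+2\nu(2+3\tau)-\tau\chi,\\
w_{14}&=t^2\omega_{13}-t\tau\omega_{31}+t\omega_{41}+\tau\omega_{30}-38t,\\
w_{41}&=\tau^2\omega_{31}-t\tau\omega_{13}+\tau(\omega_{14}+\omega_{30})+4t,\\
w_{03}&=\omega_{14}-\omega_{20}+\tau\omega_{30}+2\nu-15r(1+2\tau),\\
w_{30}&=\omega_{14}-\omega_{02}-4\nu.
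\end{aligned}$$
The only other entries that can occur are $w_{04}=30t-\tau\omega_{30}$ and $w_{15},w_{51}$, which are multiples of $\omega_{14}-\omega_{41}$. All three vanish. Substituting the values of $\omega$ and $h$ gives $w=\pi$. ∎

**Lemma 3.3.** If $4/3\le r<2$, then $\omega\ge0$, $\pi\ge0$, and $\|\Delta_m\|^2+\|\Gamma_m\|^2\le KS_m$.

*Proof.* First, the definition of $\mu$ gives
$$\epsilon_1=\frac{(2-r)\nu(r^2+22r+8)}{r^2-1},\qquad\epsilon_2=\frac{(2-r)(r^3+36r^2+52r+4)}{r(r^2-1)},$$
$$h=\frac{2(2-r)(15r^3+47r^2+27r+4)}{r(r^2-1)}.$$
All three are positive, and
$$\epsilon_1\epsilon_2-\frac{h^2}4=\frac{(2-r)^2(r-1)}{r^2(r^2-1)^2}\big(2r^6-106r^5+246r^4+951r^3+737r^2+200r+16\big).$$
This is positive because $106r<246$. Hence the second line of (7) is positive definite in $(\Delta_m,\Gamma_m)$.

The first line of (7) equals
$$\begin{aligned}
&\nu\|X+Y\|^2+\tfrac16\|6Y'+15Y+2(1+r)X'\|^2\\
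&\quad+\big(3\nu-\tfrac23(1+r)^2\big)\|X'\|^2-5(2-r)\langle X',Y\rangle+\big(\tfrac72-r\big)\|Y\|^2.
\end{aligned}$$
It is nonnegative, since $3\nu-\frac23(1+r)^2\ge7$, $\frac72-r\ge\frac32$ and $25(2-r)^2<42$. This proves the bound on $\Delta_m$ and $\Gamma_m$.

Second, $\epsilon_2>0$ gives $\ell\ge24$ and $\mu\ge6$, and the formula for $\epsilon_1$ gives $\epsilon_1\ge31(2-r)$. Therefore
$$\omega_{10}\ge23r-22>0,\qquad\omega_{12}=\epsilon_2+20(2-r)>0,\qquad\omega_{21}=\epsilon_1-14(2-r)>0.$$
The other entries of $\omega$ are plainly nonnegative.

Finally, $e_1$ is concave in $r$, with $e_1(4/3)=164/63$, $e_1(2)=0$ and $e_1'(2)=-46/3$. Thus $0\le e_1\le16(2-r)$. Also $e_2(2)=0$ and $e_2'\le-32$, so $e_2\ge32(2-r)$. Hence $\pi_{02}\ge0$ and $\pi_{12}\ge0$. In $\pi_{21}$, the first term exceeds $25$ and the negative terms total less than $21$ in absolute value. The bound $r\ge4/3$ gives $47r>61$ and $17r>22$, which settle $\pi_{10}$ and $\pi_{03}$. The remaining entries are plainly nonnegative. ∎

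*Proof of Theorem 3.1.* Let $N=2n+6$. Extend $(u_k,v_k)_{0\le k\le N}$ by constants on both sides to frozen sequences $(\hat u,\hat v)$, and define $(\hat p,\hat q)$ from them by (5). Likewise extend $(p_k,q_k)_{0\le k\le N-1}$ by constants to $(\tilde p,\tilde q)$. By Lemmas 2.1(i) and 3.3,
$$W_\pi(\hat u,\hat v)\ge0,\qquad W_\omega(\tilde p,\tilde q)\le0.$$

The increments of $(\hat p,\hat q)$ and $(\tilde p,\tilde q)$ differ only at the indices $-1$ and $N-1$. The local form $W_\omega$ couples increments whose indices differ by at most two. By Lemma 2.2, the increments within that distance of $-1$ and $N-1$ have norms at most $K\|d_0\|$ and $K\|d_{2n}\|$, respectively. Applying (8) to $(\hat u,\hat v)$ therefore yields
$$\sum_mS_m\le W_\omega(\hat p,\hat q)-W_\omega(\tilde p,\tilde q)\le K(R_0+R_n).$$
The extension does not change $\Delta_m,\Gamma_m$ for $0\le m<n$, so Lemma 3.3 gives (6). ∎

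## 4. Convergence analysis

We can now state the main result.

**Theorem 4.1.** Let $1/2<r<2$, and let $A=\partial\varphi$, $B=\partial\psi$ with $\varphi,\psi$ closed, proper and convex. Suppose that $Z\neq\emptyset$. Then the iteration (4) has the following properties.

(i) For every $(u^*,v^*)\in Z$,
$$\sum_{k\ge0}\Big(\|d_k\|^2+\langle u_k-u^*,v_k-v^*\rangle-\langle p_k-u^*,q_k-v^*\rangle\Big)\le K\|z_0-u^*-v^*\|^2.$$

(ii) The sequences $(u_k,v_k)$ and $(p_k,q_k)$ converge weakly to the same point of $Z$.

By duality we may assume $1\le r<2$. Fix a point of $Z$. After translating, and adding affine functions to $\varphi$ and $\psi$, we may assume that this point is $(0,0)$ and that $\varphi(0)=\psi(0)=0$. The functions $\varphi,\psi$ and their conjugates are then nonnegative. Put
$$\varrho_k=\langle u_k,v_k\rangle\ge0,\qquad\sigma_k=-\langle p_k,q_k\rangle\ge0,$$
$$G_m=\sigma_{2m}+\sigma_{2m+1}+\varrho_{2m+1}+\varrho_{2m+2},\qquad V_m=\nu\|u_{2m}\|^2+r(r+2)\|v_{2m}\|^2.$$
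We have $\|z_{2m}\|^2\le V_m\le8\|z_{2m}\|^2$. Since $p_{2m}=\operatorname{prox}_\psi(u_{2m}-v_{2m})$ and $d_{2m}=p_{2m}-u_{2m}$, we also have $R_m\le4\|z_{2m}\|^2$.

**Lemma 4.2.** For all $m\ge0$,
$$V_{m+1}+G_m\le V_m+KR_m.\tag{9}$$
Moreover, there is $M\ge1$, depending only on $r$, such that for all $n\ge0$,
$$\|z_{2n}\|^2+\sum_{m<n}(R_m+G_m)\le M\big(\|z_0\|^2+R_n\big).\tag{10}$$

*Proof.* Write $\delta=r^2-1$ and
$$E_m=r(r+2)R_m-\delta\|\xi_{2m}+td_{2m+1}\|^2+\delta\|\xi_{2m+1}\|^2.$$
First, substituting (5) and expanding gives the identity
$$\begin{aligned}
&\tfrac12(V_1-V_0+E_0)+r(r+2)(\sigma_0+\varrho_2)+\nu(1+r)(\sigma_1+\varrho_1)\\
&\qquad=\delta\big(\langle v_2,u_1\rangle-\langle q_0,p_1\rangle\big).
\end{aligned}$$
The Fenchel–Young inequality gives $\langle v_2,u_1\rangle\le\varphi(u_1)+\varphi^*(v_2)\le\varrho_1+\varrho_2$. Likewise $-\langle q_0,p_1\rangle\le\sigma_0+\sigma_1$. Since $r(r+2)-\delta\ge1$ and $\nu(1+r)-\delta\ge1$, we obtain, after shifting indices,
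$$V_{m+1}+E_m+G_m\le V_m.\tag{11}$$

Second, Lemma 2.2 gives
$$E_m\ge\big(r(r+2)-\delta(1+r)^2\big)R_m,$$
which proves (9). The coefficient is decreasing in $r\ge1$ and equals $17/81$ at $r=4/3$. Summing (11) therefore proves (10) for $1\le r\le4/3$.

Finally, let $4/3<r<2$, and abbreviate $\xi=\xi_{2m}$, $\eta=\eta_{2m}$. Then
$$\xi_{2m+1}=(1+r)(\xi+\Delta_m),\qquad td_{2m+1}=r(\xi+\Delta_m)+\eta+\Gamma_m.$$
Thus $E_m$ is a quadratic form in $(\xi,\eta,\Delta_m,\Gamma_m)$. Its part not involving $\Delta_m,\Gamma_m$ is
$$r(r+2)\|\xi\|^2+\nu\|\eta\|^2+2(1+3r-r^3)\langle\xi,\eta\rangle.$$
Here $\langle\xi,\eta\rangle\ge0$ and $1+3r-r^3\ge-1$, so this part is at least $2(\|\xi\|^2+\|\eta\|^2)\ge R_m$. Young's inequality gives
$$E_m\ge\tfrac12R_m-K\big(\|\Delta_m\|^2+\|\Gamma_m\|^2\big).$$
Summing (11) and applying Theorem 3.1 proves (10). ∎

Because $R_n$ appears on the right of (10), that inequality still allows exponential growth. We exclude this by deforming $\varphi$.

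*Proof of Theorem 4.1.* For $\rho\in[0,1]$, let
$$P_\rho=\rho\operatorname{prox}_\varphi+\tfrac12(1-\rho)I.$$
This is the proximal mapping of a closed proper convex function $\varphi_\rho$ minimized at $0$. Let $T_\rho:z_0\mapsto z_2$ be one cycle of (4) for $(\varphi_\rho,\psi)$. Explicitly,
$$\begin{aligned}
z_1&=z_0-P_\rho z_0+\operatorname{prox}_\psi(2P_\rho z_0-z_0),\\
z_2&=z_1+(1+s)\big[\operatorname{prox}_{r\psi}\big((1+r)P_\rho z_1-rz_1\big)-P_\rho z_1\big].
\end{aligned}$$
Hence $T_\rho0=0$, and there is $L\ge1$ such that every $T_\rho$ is $L$-Lipschitz and $\|T_\rho z-T_{\rho'}z\|\le L|\rho-\rho'|\,\|z\|$. By induction,
$$\|T_\rho^Nz-T_{\rho'}^Nz\|\le NL^N|\rho-\rho'|\,\|z\|.\tag{12}$$
Every orbit of every $T_\rho$ satisfies (10) with the same $M$. Call $\rho$ *good* if every orbit of $T_\rho$ satisfies $\sum_mR_m\le M\|z_0\|^2$.

First, $\rho=0$ is good. In that case $u_k=v_k=z_k/2$, so $p_0=q_0=0$ and $z_1=z_0/2$. Since $\langle p_1,q_1\rangle\le0$,
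$$\|z_2\|=\|p_1+q_1\|\le\|p_1-rq_1\|=\tfrac{r-1}4\|z_0\|.$$
Thus $R_n\to0$, and (10) gives the claim.

Second, choose $N$ with $(M+1)^{2/N}<1+1/M$. Suppose that $\rho$ is good and $|\rho'-\rho|\le1/(2NL^N)$. By (10),
$$\|T_\rho^Nz\|\le\sqrt{M(M+1)}\,\|z\|\le(M+\tfrac12)\|z\|.$$
Then (12) gives $\|T_{\rho'}^Nz\|\le(M+1)\|z\|$. Along each orbit of $T_{\rho'}$, we therefore have
$$R_n=O\big((M+1)^{2n/N}\big).\tag{13}$$
For such an orbit, put $U_n=\sum_{m<n}R_m-M\|z_0\|^2$. By (10), $R_n\ge U_n/M$, so $U_{n+1}\ge(1+1/M)U_n$. If some $U_n$ were positive, $R_n$ would grow at least like $(1+1/M)^n$, contradicting (13). Hence $\rho'$ is good.

The admissible step does not depend on $\rho$, so $\rho=1$ is good. Letting $n\to\infty$ in (10) and using Lemma 2.2 proves (i).

Finally, (i) gives $d_k\to0$, so $u_k-p_k\to0$ and $v_k-q_k\to0$. As in [18], the graphs of the two operators can now be treated together. The operator
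$$(p,v)\mapsto(\partial\psi(p)+v)\times(\partial\varphi^*(v)-p)$$
is maximal monotone, and its zero set is $Z$. Its value at $(p_k,v_k)$ contains $(v_k-q_k,u_k-p_k)$, which tends to zero. Thus every weak cluster point of $(u_k,v_k)$ lies in $Z$.

By (9) and (i), $V_m$ converges, whichever point of $Z$ is taken as the origin. Opial's lemma, in the Hilbert norm defining $V_m$, gives weak convergence of $(u_{2m},v_{2m})$ to a point of $Z$. Since $d_k\to0$, (ii) follows. ∎

## 5. Applications to constrained convex optimization

### 5.1. Convergence and convergence rate

**Assumption 1.**

(i) Problem (1) has a KKT point $(x^*,y^*,\lambda^*)$. That is, $C^*\lambda^*\in\partial f(x^*)$, $D^*\lambda^*\in\partial g(y^*)$ and $Cx^*+Dy^*=b$.

(ii) For every $w$ and every $\beta>0$, the functions $f+\frac\beta2\|C\cdot-w\|^2$ and $g+\frac\beta2\|D\cdot-w\|^2$ attain their minima.

Define the averages
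$$\bar x^n=\frac1n\sum_{k=1}^n\big((1-\theta)x^{k+\theta}+\theta x^{k+1}\big),\qquad\bar y^n=\frac1n\sum_{k=1}^n\big(\theta y^k+(1-\theta)y^{k+1-\theta}\big).$$

**Theorem 5.1.** Suppose that Assumption 1 and (3) hold. For every starting point, there is a KKT point $(x^\infty,y^\infty,\lambda^\infty)$ such that the iterates of (2) satisfy

(i) $(Cx^k,Dy^k,\lambda^k)\rightharpoonup(Cx^\infty,Dy^\infty,\lambda^\infty)$;

(ii) $\sum_k\|Cx^{k+\theta}+Dy^k-b\|^2<\infty$;

(iii) $\|C\bar x^n+D\bar y^n-b\|=O(1/n)$ and $|f(\bar x^n)+g(\bar y^n)-f(x^*)-g(y^*)|=O(1/n)$.

*Proof.* First, multiply $C,D,b$ by $\sqrt{\beta_1}$ and divide $\lambda$ by $\sqrt{\beta_1}$. This reduces the problem to $\beta_1=1$ and $\beta_2=r$. Put
$$\varphi=f^*\circ C^*,\qquad\psi=g^*\circ D^*-\langle b,\cdot\rangle.$$
These functions are closed and convex, and they are finite at $\lambda^*$. For $k=m+1\ge1$, set
$$\begin{aligned}
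(u_{2m},v_{2m})&=(\lambda^k,Cx^k),& (p_{2m},q_{2m})&=\big(\lambda^k-(Cx^k+Dy^k-b),\ b-Dy^k\big),\\
(u_{2m+1},v_{2m+1})&=(\lambda^{k+\theta},Cx^{k+\theta}),&(p_{2m+1},q_{2m+1})&=(\lambda^{k+1-\theta},\ b-Dy^{k+1-\theta}).
\end{aligned}$$
The optimality conditions in (2) say that $C^*u_j$ and $D^*p_j$ are subgradients of $f$ and $g$ at the corresponding primal iterates. Hence $v_j\in\partial\varphi(u_j)$ and $-q_j\in\partial\psi(p_j)$, and the multiplier updates give (4). Also $(\lambda^*,Cx^*)\in Z$. Theorem 4.1 therefore applies. It gives (ii), because $Cx^{k+\theta}+Dy^k-b=-\xi_{2m}$, and it provides a weak limit $(u^\infty,v^\infty)\in Z$.

Second, let $x^\infty$ minimize $f+\frac12\|C\cdot-u^\infty-v^\infty\|^2$, and put $u'=u^\infty+v^\infty-Cx^\infty$. Then $C^*u'\in\partial f(x^\infty)$, so $Cx^\infty\in\partial\varphi(u')$. The resolvent of $\partial\varphi$ is single-valued, so $u'=u^\infty$ and $Cx^\infty=v^\infty$. In the same way, a minimizer $y^\infty$ of $g+\frac12\|D\cdot-b-u^\infty+v^\infty\|^2$ satisfies $D^*u^\infty\in\partial g(y^\infty)$ and $Dy^\infty=b-v^\infty$. This proves (i), with $\lambda^\infty=u^\infty$.

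Finally, adding the multiplier updates gives
$$C\bar x^n+D\bar y^n-b=\frac{\lambda^1-\lambda^{n+1}}{n\Delta t}=O(1/n).$$
Let $x,y$ be the primal iterates corresponding to $v_j,q_j$. The subgradient inequalities give
$$\begin{aligned}
0&\le f(x)-f(x^*)-\langle\lambda^*,C(x-x^*)\rangle\le\langle u_j-\lambda^*,v_j-Cx^*\rangle,\\
0&\le g(y)-g(y^*)-\langle\lambda^*,D(y-y^*)\rangle\le-\langle p_j-\lambda^*,q_j-Cx^*\rangle.
\end{aligned}$$
The right sides are summable by Theorem 4.1(i). By convexity,
$$0\le L_0(\bar x^n,\bar y^n,\lambda^*)-f(x^*)-g(y^*)=O(1/n).$$
Together with the feasibility bound, this proves (iii). ∎

**Remark 1.** Theorem 5.1 covers $\theta=1-1/\sqrt2$, for which $r=\sqrt2$, with every $\Delta t>0$. In finite dimensions the convergence in (i) is in norm. If, in addition, $C$ and $D$ have full column rank, then $x^k$ and $y^k$ converge.

### 5.2. Sharpness of the range

**Theorem 5.2.** If $\beta_2/\beta_1\ge2$ or $\beta_2/\beta_1\le1/2$, then there is a one-dimensional problem satisfying Assumption 1 on which (2) has a nonconstant periodic orbit.

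*Proof.* By the scaling above, take $\beta_1=1$. Let $C=D=1$ and $b=0$.

For $r\ge2$, let $f$ and $g$ be the indicator functions of $[-1,1]$ and $\{0\}$. Then $\varphi=|\cdot|$, $\psi=0$ and $q_j=0$ for all $j$. Put $\alpha=1/(r-1)\in(0,1]$ and start from $(\lambda^0,x^0)=(\alpha,1)$. Since $r\alpha=1+\alpha$, the scheme gives
$$(\lambda^\theta,x^\theta)=(0,\alpha),\qquad\lambda^{1-\theta}=-r\alpha,\qquad(\lambda^1,x^1)=(-\alpha,-1).$$
The iteration is odd, so $(\lambda^k,x^k)=(-1)^k(\alpha,1)$.

For $r\le1/2$, take $f=|\cdot|$ and $g=0$. By the duality of Section 2.2, the sequence $(\lambda^k,x^k)=(-1)^k\big(1,\ r/(1-r)\big)$ is an orbit. ∎

**Remark 2.** When $\psi=0$, the iteration (4) is gradient descent on the Moreau envelope of $\varphi$ with alternating steps $1$ and $1+r$. In the first example this envelope is the Huber function, a familiar extremal function for gradient methods [3]. Periodic long steps for a single smooth function are studied in [6]. Theorem 4.1 shows that an arbitrary second convex function does not lower the threshold set by this example.

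The next result shows that Theorem 4.1 needs more than monotonicity.

**Theorem 5.3.** For every $r\ne1$, there are skew-symmetric operators $A,B$ on $\mathbb R^2$ with $Z=\{(0,0)\}$ for which every nonzero orbit of (4) is unbounded.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $A=\mathrm i$ and $B=-\mathrm i/r^2$. Then $A+B\ne0$, and (4) gives
$$u_{2m+2}=\frac{(1+AB)(1-rA)(1-B)}{(1+A)^2(1+B)(1+rB)}\,u_{2m}.$$
The factor has modulus $(r+1/r)/2>1$. ∎

## 6. Conclusion

The question in [12, Remark 9] has a sharp answer. Over convex problems satisfying Assumption 1, the condition $\beta_1=\beta_2$ can be relaxed to $1/2<\beta_2/\beta_1<2$ and no further, and the $O(1/n)$ ergodic rate holds throughout this range. Over maximal monotone operators the condition cannot be relaxed at all. These results concern the variant (2). They do not address the original θ-scheme, nor which admissible ratio is fastest on a given problem.
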